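\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OU}{\mathsf{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Sharp Thermodynamic Law for the Model Order and Learning Complexity of Dynamic Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantitative guarantees for modeling dynamic nonlinear systems usually assume fading memory, smoothness, or a known state dimension. This paper replaces these assumptions with one physical quantity, the free energy stored in the system.

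We consider an arbitrary stationary Markov system that receives a white Gaussian signal through a port with thermal noise, at signal-to-noise ratio $s$. If it stores a mean free energy of at most $C$ thermal units, then one stable finite-dimensional model reproduces the mean response of every observable, with mean-squared error at most $\eps$ times the variance of the observable. We determine the worst-case order $n$ of this model, including the constant in the exponent. With $\beta=\ln(1+1/s)$ and $\gamma=1/(1+2s)$,
\[
\ln n\sim\beta^{-1}\max_{y\ge0}\,(\ln C+y)\bigl(\ln(1/\eps)-\gamma y\bigr)
\]
as $\eps\to0$, uniformly in $C\ge\max\{1,s\}$. The order is polynomial in the stored energy at fixed accuracy and quasi-polynomial in $1/\eps$ at fixed energy. A lossless circuit with a resonator, a switch, and a delay line attains the law.

The same exponent gives the number of samples needed to learn an unknown output of a known system. At most twice this exponent suffices to predict a completely unknown system from one trajectory, with no mixing assumption. After the static nonlinearity is removed, the task enters the order bound only through the variance of the dynamic residual.
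\end{abstract}

\begin{IEEEkeywords}
Behavioral modeling, Dynamic nonlinear systems, Free energy, Hypercontractivity, Learning complexity, Model order, Residual learning, State-affine systems.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{D}{ynamic} nonlinear systems, from amplifiers to biochemical sensors, have far more internal degrees of freedom than any model of them can retain. A modeler must decide how many states to keep and how much data to collect. Both decisions are difficult when the system has hysteresis, switching, or widely separated time scales.

Existing answers rest mainly on regularity. Boyd and Chua showed that fading memory permits finite-dimensional approximation \cite{BC}, and state-affine systems \cite{Sontag} are universal in this setting \cite{GO}. Mean-square universality holds without fading memory, but gives no bound on the order \cite{GonO}. Quantitative results assume a rate of forgetting \cite{PHB}, a function class of known entropy \cite{ZSM}, or Lipschitz dynamics \cite{DBH}. For microwave devices, the number of memory states near a stable operating point has been identified with the number of slow Floquet exponents \cite{Tuf}. Bounded information between the past and future of a process permits prediction from a short window, at a sample cost exponential in that information \cite{SKLV}.

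Bulusu and Sillanp\"a\"a \cite{BS} proposed a physical foundation. They argued that energy conservation makes memory finite, and that the variance of the dynamic residual governs the cost of learning. Their memory index is a ratio of powers and does not bound the number of states or samples. Conservation alone cannot give such a bound, because a lossless delay line may have any length. A long delay line does, however, store a large amount of energy. This suggests the following question:
\begin{center}
\emph{How many states and samples can a nonlinear system require, if only its stored energy is bounded?}
\end{center}

The contributions of this paper are as follows.
\begin{itemize}
\item \textbf{Energy--Memory Law:} \textbf{Theorem~\ref{thm:main}} shows that bounded stored free energy and a noisy port force finite model order. It gives the worst-case order with the sharp constant in the exponent.
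\item \textbf{Rarity--Information Bound:} The main tool is \textbf{Theorem~\ref{thm:key}}. It leads to a dimension-free bound on the singular values of a conditional expectation operator in terms of Shannon information.
\item \textbf{Residual Variance and Learning Complexity:} \textbf{Corollary~\ref{cor:res}} gives a rigorous form of the variance principle of \cite{BS}. \textbf{Theorem~\ref{thm:learn}} bounds the sample complexity from above and below.
\end{itemize}

The squares of these singular values are the principal inertia components \cite{Calmon}. In reservoir computing they describe the eigentasks \cite{Hu}, and their sum is an information processing capacity \cite{Dambre}. This sum is a $\chi^2$-divergence, which free energy does not control. Polloreno \cite{Pol} argues that the capacity is polynomial in the system size under assumptions of locality and bounded memory. Neither assumption is made here.

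Three ideas are borrowed. The passage from singular values to a recursive model is a theorem of Adamyan--Arov--Krein type \cite{AAK}, proved by the fixed-point method of Treil and Volberg \cite{TV} in the multivariable form due to Popescu \cite{Pop}. Traces of high powers are used to relate eigenvalue counts to small sets in \cite{ABS}. Reverse hypercontractivity is used for information-theoretic converses in \cite{LHV}.

\textbf{Section~\ref{sec:frame}} sets up the framework. \textbf{Section~\ref{sec:law}} proves the Energy--Memory Law, and \textbf{Section~\ref{sec:learn}} treats learning. The two general-purpose theorems are proved in the appendices.

\section{Thermodynamic Modeling Framework}\label{sec:frame}
\subsection{System Model and Stored Energy}
Energy is measured in thermal units, that is, Boltzmann's constant times temperature. The signal $X_t\sim\mathcal N(0,s)$, the port noise $W_t\sim\mathcal N(0,1)$, and the internal noise $\omega_t$ are mutually independent i.i.d.\ sequences. A \emph{system} is a process
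\begin{equation}\label{eq:sys}
Z_t=\Psi(Z_{t-1},U_t,\omega_t),\qquad U_t=X_t+W_t,
\end{equation}
on a standard Borel state space, together with a reference probability law $\pi$ on that space. The map $\Psi$ is only required to be measurable. Write
\[
\bX=(X_t/\sqrt s)_{t\le0},\quad \bU=(U_t/\sqrt{1+s})_{t\le0},\quad Z=Z_0,
\]
and let $\mu$ be the law of $Z$. We assume the following.
\begin{enumerate}
\item[\textbf{(A1)}] \textbf{Stationarity and causality:} The process $(X_t,W_t,\omega_t,Z_t)$ is stationary, and $(X_t,W_t,\omega_t)$ is independent of all variables before time $t$.
\item[\textbf{(A2)}] \textbf{Bounded stored free energy:}
\[
\mathcal F\triangleq\E\,D_{\rm KL}(P_{Z|\bX}\,\|\,\pi)\le C.
\]
\end{enumerate}
When $\pi$ is the Gibbs law, $\mathcal F$ is the mean free energy of the driven system in excess of its equilibrium value \cite{PHS}. The identity $\mathcal F=I(\bX;Z)+D_{\rm KL}(\mu\|\pi)$, familiar from \cite{Still}, gives
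\begin{equation}\label{eq:info}
I(\bX;Z)\le C.
\end{equation}
Our upper bounds use (A2) only through \eqref{eq:info}. They therefore cover active as well as passive systems.

\subsection{Responses and Model Order}
An \emph{observable} is a function $g\in L^2(\mu)$. Its \emph{response} is
\[
Rg\triangleq\E[g(Z)\,|\,\bX],
\]
the best prediction of $g(Z)$ from the entire signal history.

\begin{definition}[Model Order]
The order $n(\eps)$ of a system is the least $n$ for which there is a square-integrable $z=z(\bX)\in\mathbb R^n$ such that every observable $g$ has a readout $(u_0,u)$ with
\begin{equation}\label{eq:order}
\E\bigl[(Rg-u_0-u^\top z)^2\bigr]\le\eps\Var\bigl(g(Z)\bigr).
\end{equation}
The supremum of $n(\eps)$ over systems satisfying (A1)--(A2) is denoted by $n^*(C,\eps)$.
\end{definition}

This definition allows Volterra models, memory polynomials, and recurrent networks with a linear output layer. We will see that nothing is lost by requiring a \emph{state-affine} recursion
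\begin{equation}\label{eq:sas}
z_t=A(X_t)z_{t-1}+b(X_t),
\end{equation}
which is built from static nonlinearities and $n$ unit delays. It is called \emph{stable} if $\E\|A(X_m)\cdots A(X_1)\|^2\to0$.

For a bounded operator $B$ and $\theta>0$, let $N(B,\theta)$ be the dimension of the spectral subspace of $B^*B$ for $(\theta,\infty)$. This is the largest dimension of a subspace on which $\|Bg\|^2>\theta\|g\|^2$ for $g\ne0$. It is also the least codimension of a subspace on which $\|Bg\|^2\le\theta\|g\|^2$.

Table~\ref{tab:not} lists the remaining notation. Throughout, $s>0$ is fixed. Constants in $O(\cdot)$ and the meaning of ``small $\eps$'' depend only on $s$.

\begin{table}[t]
\centering
\caption{Notation Summary}\label{tab:not}
\begin{tabular}{ll}
\toprule
Symbol & Description\\
\midrule
$r=\rho^2=s/(1+s)$ & Squared correlation of $X_t$ and $U_t$\\
$\beta=\ln(1/r)$ & Loss per polynomial degree\\
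$\gamma=(1-r)/(1+r)$ & Rare-event exponent, $1/(1+2s)$\\
$c=\ln C$ & Logarithmic stored energy\\
$\ell=\ln(1/\eps)$ & Logarithmic accuracy\\
$\Gamma$ & Standard Gaussian law of $\bX$ and $\bU$\\
$e_0=1,e_1,\dots$ & Orthonormal Hermite polynomials of $X_t$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The Smoothing Effect of the Port}
For $0\le\sigma\le1$, define
\[
\OU_\sigma\phi(x)=\int\phi\bigl(\sigma x+\sqrt{1-\sigma^2}\,x'\bigr)\,d\Gamma(x').
\]
These operators are self-adjoint, preserve order, and satisfy $\OU_\sigma\OU_{\sigma'}=\OU_{\sigma\sigma'}$. They multiply Hermite polynomials of total degree $k$ by $\sigma^k$. Nelson's inequalities \cite{Nelson} state that
\begin{equation}\label{eq:nelson}
\|\OU_\sigma\phi\|_2\le\|\phi\|_{1+\sigma^2},\qquad
\|\OU_\sigma\phi\|_{1+\sigma^{-2}}\le\|\phi\|_2 .
\end{equation}
Borell's reverse inequality \cite{Borell} states that $\|\OU_\sigma\phi\|_q\ge\|\phi\|_p$ when $\phi\ge0$, $q<p<1$, and $\sigma^2\le(1-p)/(1-q)$. Taking $p=1/4$ and $q=-1/2$ gives
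\begin{equation}\label{eq:borell}
\int(\OU_\sigma1_S)^{-1/2}d\Gamma\le4
\quad\text{if }\Gamma(S)\ge\tfrac12,\ \sigma^2\le\tfrac12 .
\end{equation}

\begin{lemma}[Port Lemma]\label{lem:port}
Under (A1), $\bX=\rho\bU+\sqrt{1-r}\,\bN$, where $\bN\sim\Gamma$ is independent of $(\bU,Z)$. In particular, $Rg=\OU_\rho\E[g(Z)|\bU]$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:port}]
Gaussian regression of $X_t$ on $U_t$ defines a standard normal $N_t$ independent of $U_t$. For each $m$, the pair $(\bU,Z)$ is a function of the variables up to time $-m$ and of $(U_t,\omega_t)_{-m<t\le0}$. The vector $(N_t)_{-m<t\le0}$ is independent of this whole collection. Since $m$ is arbitrary, the claim follows.
\end{proof}

\section{The Energy--Memory Law}\label{sec:law}
\subsection{Statement and Interpretation}
Define
\begin{align}
\Phi&\triangleq\frac1\beta\max_{y\ge0}\,(c+y)(\ell-\gamma y)\label{eq:Phi}\\
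&=\begin{cases}
c\ell/\beta,&\ell\le\gamma c,\\
(\ell+\gamma c)^2/(4\beta\gamma),&\ell\ge\gamma c.
\end{cases}\nonumber
\end{align}

\begin{theorem}[Energy--Memory Law]\label{thm:main}
For all $C\ge\max\{1,s\}$ and all small $\eps$,
\begin{equation}
\boxed{\ln n^*(C,\eps)=\Phi+O\bigl((c+\ell)\ln\ell\bigr).}
\end{equation}
For every system, the order $n(\eps)$ is attained by a stable state-affine model. The lower bound holds already for lossless circuits with $\pi$ equal to their Gibbs law.
\end{theorem}

Taking $y=\ell/(2\gamma)$ shows that $\Phi\ge\ell(c+\ell)/(4\beta)$. The relative error is thus $O(\ln\ell/\ell)$, uniformly in $C$. The law has two regimes.
\begin{itemize}
\item \textbf{Typical excitation ($\eps\ge C^{-\gamma}$):} The exponent is that of a Volterra model of degree $\ell/\beta$ in $C$ variables. The worst system is no more complex than a delay line storing the same energy.
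\item \textbf{Rare excitation ($\eps<C^{-\gamma}$):} The worst system stores energy $Ce^y$ for a fraction $e^{-y}$ of the time. For fixed $C$,
\[
\ln n^*(C,\eps)\sim\frac{1+2s}{4\ln(1+1/s)}\,\ln^2\frac1\eps .
\]
\end{itemize}

\begin{remark}
Both physical hypotheses are needed. A lossless delay line with $M$ cells has $n(\eps)\ge M$ for $\eps<r$. Without port noise, let $Z_t$ be the length of the current run of positive inputs, and take $\pi=\mu$. Then $\mathcal F=2\ln2$, but $R$ is an isometry on an infinite-dimensional space. Hence $n(\eps)=\infty$ for every $\eps<1$.
\end{remark}

\subsection{Upper Bound: Decomposition by Stored Information}
By \eqref{eq:info}, the law of $(\bX,Z)$ has a density $e^{\iota}$ with respect to $\Gamma\otimes\mu$. We abbreviate $\iota(\bX,Z)$ to $\iota$. Its mean is at most $C$. Its negative part has mean at most $1$, because $-x\ln x\le1$. Therefore
\begin{equation}\label{eq:markov}
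\PP(\iota>\lambda)\le2C/\lambda .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}, upper bound]
Put
\[
J=\lceil2\ell/\gamma\rceil,\qquad\theta=\eps/(J+2)^2,\qquad\lambda_j=C\ell^2e^j .
\]
For small $\eps$ we have $\theta\ge e^{-2\ell}$. Hence $\theta\ge e^{-\gamma J}$ and $\theta\ge e^{-2\sqrt{\lambda_j}}$. For $0\le j\le J$, define the decreasing events
\[
B_j=\bigl\{\PP(\iota>\lambda_j\,|\,\bU,Z)>\tfrac12\bigr\},
\]
and let $B_{-1}$ be the sure event. By \eqref{eq:markov}, $\PP(B_j)\le4C/\lambda_j\le e^{-j-1}$.

The events $E_j=B_{j-1}\setminus B_j$ and $B_J$ form a partition. With $R_Eg=\E[g(Z)1_E|\bX]$, we have
\[
R=R_{E_0}+\dots+R_{E_J}+R_{B_J}.
\]
On any subspace where all $J+2$ terms have norm at most $\sqrt\theta$, the operator $R$ has norm at most $\sqrt\eps$. Theorem~\ref{thm:key}(i) gives $\|R_{B_J}\|^2\le\theta$. Intersecting subspaces therefore gives
\[
N(R,\eps)\le\sum_{j=0}^JN(R_{E_j},\theta).
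\]

Since $\PP(E_j)\le e^{-j}$, the $j$th term vanishes when $e^{-\gamma j}\le\theta$. Otherwise Theorem~\ref{thm:key}(ii) applies with $\delta=e^{-j}$ and $\lambda=\lambda_j$. It bounds the logarithm of the $j$th term by
\[
\frac{(c+j+2\ln\ell)\bigl(\ell-\gamma j+O(\ln\ell)\bigr)}{\beta}+O\bigl(\ell\ln(c+\ell)\bigr).
\]
Now $j=O(\ell)$ and $\ell\ln(c+\ell)\le\ell\ln\ell+c$. This expression is thus at most $\Phi+O((c+\ell)\ln\ell)$, and so is $\ln N(R,\eps)$. Theorem~\ref{thm:real} supplies a stable state-affine model of order $n(\eps)\le N(R,\eps)$.
\end{proof}

\subsection{Lower Bound: A Lossless Extremal Circuit}\label{sec:circuit}
The circuit uses a slow resonator to switch a delay line onto the port. Let $y$ be the maximizer in \eqref{eq:Phi}, so that
\begin{equation}\label{eq:y}
0\le y\le\ell/(2\gamma)\le c+y.
\end{equation}
Put $\tau=\sqrt{2y}$ and $M=\lfloor Ce^y/s\rfloor$. A bar denotes division by $\sqrt{1+s}$. For a small angle $\varphi>0$, take the stationary solution of
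\begin{align*}
\xi_t&=\xi_{t-1}\cos\varphi+U_t\sin\varphi,\\
V_t&=-\xi_{t-1}\sin\varphi+U_t\cos\varphi .
\end{align*}
Let $W'_t,W''_t$ be further independent standard normal noises. Set $D_t=V_t$ if $\bar\xi_t>\tau$, and $D_t=W'_t$ otherwise. The state is
\[
Z_t=(\xi_t,D_t,\dots,D_{t-M+1},W''_t).
\]
The last coordinate is used only in Section~\ref{sec:learn}.

Each step consists of a rotation, a controlled exchange of two waves, and a shift. The unused wave and the discarded cells leave the circuit, so energy is conserved exactly. For the energy $|Z|^2/2$, the Gibbs law $\pi$ is standard Gaussian. It is invariant when the signal is switched off.

\begin{proof}[Proof of Theorem~\ref{thm:main}, lower bound]
\emph{Part 1: Stored energy.}
By linearity, write $\xi=\xi^X+\xi^W$ and $V=V^X+V^W$. A composition of rotations is orthogonal, so $\xi_0^X,V_0^X,V_{-1}^X,\dots$ are i.i.d.\ $\mathcal N(0,s)$. Their counterparts with superscript $W$ are i.i.d.\ $\mathcal N(0,1)$ and independent of $\bX$. Let $\delta=\PP(\bar\xi_0>\tau)\le e^{-y}$.

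Apply the chain rule for divergence in the order $\xi_0,D_0,D_{-1},\dots$. The first term is $s/2$. Inverting the rotations shows that $\xi_0,V_0,\dots,V_{-j+1}$ determine $\xi_{-j}$. Given these variables, $\bX$, and $W'_0,\dots,W'_{-j+1}$, the cell $D_{-j}$ is normal with variance $1$ and mean $V^X_{-j}1\{\bar\xi_{-j}>\tau\}$.

Since $V^X_{-j}$ is independent of $\xi_{-j}$, the mean divergence of this law from $\mathcal N(0,1)$ is $s\delta/2$. By convexity, the coarser conditioning in the chain rule gives no more. The coordinate $W''_0$ contributes nothing. Hence
\[
\mathcal F\le\tfrac s2(1+M\delta)\le C.
\]

\emph{Part 2: Response of the switch.}
Let $w=\delta^{-1/2}1_{(\tau,\infty)}$. Then $\delta\|\OU_\rho w\|_2^2$ is the probability that two standard normals with correlation $r$ both exceed $\tau$. Their density is proportional to
\[
\exp\Bigl(-\frac{(x+x')^2}{4(1+r)}-\frac{(x-x')^2}{4(1-r)}\Bigr).
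\]
On the square $[\tau,\tau+(1+\tau)^{-1}]^2$ this is at least a constant times $e^{-2y/(1+r)}$. Since $2/(1+r)-1=\gamma$, there is $c_0=c_0(s)>0$ with
\[
\|\OU_\rho w\|_2^2\ge c_0e^{-\gamma y}/(1+y).
\]
Let $k$ be the largest integer with $r^kc_0e^{-\gamma y}/(1+y)\ge20\eps$. Then $k=(\ell-\gamma y)/\beta+O(\ln\ell)$. By \eqref{eq:y}, $1\le k\le M$ for small $\eps$. The number $n=\binom Mk\ge(M/k)^k$ satisfies
\begin{equation}\label{eq:nlow}
\ln n\ge\Phi-O\bigl((c+\ell)\ln\ell\bigr).
\end{equation}

\emph{Part 3: Orthogonal responses.}
For each $k$-element set $\alpha\subset\{0,\dots,M-1\}$, define
\[
g_\alpha(Z_t)=w(\bar\xi_t)\prod_{j\in\alpha}\bar D_{t-j},\qquad
\hat g_{\alpha,t}=w(\bar\xi_t)\prod_{j\in\alpha}\bar V_{t-j}.
\]
By the independence in Part 1, the $\hat g_{\alpha,0}$ are centered and orthonormal. Their conditional expectations given $\bX$ are orthogonal, with squared norm $r^k\|\OU_\rho w\|_2^2\ge20\eps$.

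The two variables above agree unless $\bar\xi_t>\tau\ge\bar\xi_{t-j}$ for some $j<M$. The probability of this event tends to zero as $\varphi\to0$, while all moments stay bounded. Hence
\begin{equation}\label{eq:L4}
\|g_\alpha(Z_t)-\hat g_{\alpha,t}\|_4\to0\qquad(\varphi\to0).
\end{equation}
For small $\varphi$, the centered $g_\alpha$ therefore span an $n$-dimensional space on which $\|Rg\|^2>\eps\|g\|^2$. Theorem~\ref{thm:real} gives $n(\eps)\ge n$, and \eqref{eq:nlow} completes the proof.
\end{proof}

\subsection{Finite Constellations}
The sharp constant uses Gaussian structure. The form of the upper bound also holds for digital modulation.

\begin{proposition}[Finite Input Alphabets]\label{prop:qam}
Let $X_t$ be i.i.d.\ on a finite alphabet with smallest symbol probability $p_0>0$. Let $U_t$ in \eqref{eq:sys} come from a memoryless channel, with maximal correlation $\rho<1$ between $X_t$ and $U_t$. Under (A1)--(A2) with $C\ge1$ and $\eps\le1/2$, we have $\ln n(\eps)\le K\ell(c+\ell)$, where $K$ depends only on $p_0$ and $\rho$.
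\end{proposition}
\begin{proof}[Proof of Proposition~\ref{prop:qam}]
Let $\Pi$ project onto the closed span of functions of at most $d$ input samples. For $\phi=\Pi\phi$ and $q\ge2$, we have $\|\phi\|_q\le(q/p_0)^{d/2}\|\phi\|_2$ \cite[Thm.~10.21]{OD}. As in Lemma~\ref{lem:port}, $\bX$ and $Z$ are conditionally independent given $\bU$. Thus $R$ factors through the tensor power of the channel, and $\|(I-\Pi)R\|\le\rho^d\le\sqrt\eps/3$ for some $d=O(\ell)$.

Split $R=R'+R''$ according to whether $\iota\le\lambda$ or $\iota>\lambda$. By H\"older's inequality and \eqref{eq:markov},
\[
\|\Pi R''\|\le(4/p_0)^{d/2}(2C/\lambda)^{1/4}\le\sqrt\eps/3
\]
for some $\lambda=Ce^{O(\ell)}\ge1$. The kernel $k_z$ of $R'$ has mass at most $1$ and is bounded by $e^\lambda$, so $\|k_z\|_{1+1/\lambda}\le e$. By duality, $\|\Pi k_z\|_2\le e((1+\lambda)/p_0)^{d/2}$. Hence
\[
n(\eps)\le N(R,\eps)\le\frac9\eps\|\Pi R'\|_{\rm HS}^2\le\frac{9e^2}{\eps}\Bigl(\frac{1+\lambda}{p_0}\Bigr)^d.\qedhere
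\]
\end{proof}

\section{Residual Variance and Learning Complexity}\label{sec:learn}
We return to Gaussian inputs. Let $Y_t=g(Z_t)$ be a measured output, with response $f_t=\E[Y_t|X_{\le t}]$.

\subsection{Implication for Structured Decomposition}
Following \cite{BS}, write $Y_t=G(X_t)+h_t$. We take the static nonlinearity to be $G(X_t)=\E[Y_t|X_t]$, and $h_t$ is the dynamic residual.

\begin{corollary}[Residual Variance Principle]\label{cor:res}
Let $z_t$ be the model of order $n(\eps)$. For every output there is a static map $u(\cdot)$ such that
\begin{equation}
\boxed{\E\bigl[\bigl(f_t-G(X_t)-u(X_t)^\top z_{t-1}\bigr)^2\bigr]\le\eps\Var(h_t).}
\end{equation}
\end{corollary}
\begin{proof}[Proof of Corollary~\ref{cor:res}]
Since $X_0$ and $Z_{-1}$ are independent, we can expand
\[
\E[h_0|X_0,Z_{-1}]=\sum_ie_i(X_0)g_i(Z_{-1}).
\]
The $g_i$ are centered, and $\sum_i\|g_i\|^2\le\Var(h_0)$. By \eqref{eq:sys} and (A1),
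\[
f_0-G(X_0)=\sum_ie_i(X_0)\,\E[g_i(Z_{-1})|X_{\le-1}].
\]
Replace each conditional expectation by its orthogonal projection $u_i^\top z_{-1}$, with squared error at most $\eps\|g_i\|^2$. The errors are orthogonal after multiplication by $e_i(X_0)$. Take $u=\sum_ie_iu_i$.
\end{proof}

An absolute mean-squared error $\eps_1$ is thus achieved with $n^*(C,\eps_1/\Var(h_t))$ states, however strong or irregular the static nonlinearity is.

\subsection{Sample Complexity from a Single Trajectory}
A \emph{learner} predicts $Y_t$ by $\hat Y_t$, using $X_1,\dots,X_t$ and $Y_1,\dots,Y_{t-1}$. Its excess risk over $T$ samples is
\[
\mathcal E_T=\frac1T\sum_{t=1}^T\Bigl(\E(Y_t-\hat Y_t)^2-\E(Y_t-f_t)^2\Bigr).
\]
The benchmark $f_t$ uses the true system, the true observable, and the infinite signal history.

\begin{definition}[Learning Complexity]
Let $T_{\rm box}$ be the least $T$ for which one learner achieves $\mathcal E_T\le\eps$ for all systems satisfying (A1)--(A2) and all outputs with $\E Y_t^2\le1$. Let $T_{\rm task}$ be the supremum, over these systems, of the least such $T$ when the learner knows the system but not $g$.
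\end{definition}

\begin{theorem}[Learning Complexity from Stored Energy]\label{thm:learn}
For all $C\ge\max\{1,s\}$ and all small $\eps$, up to additive errors $O((c+\ell)\ln\ell)$,
\begin{equation}
\boxed{\ln T_{\rm task}=\Phi,\qquad\Phi\le\ln T_{\rm box}\le2\Phi.}
\end{equation}
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Parts 1--3 prove the upper bounds. Put $\eps'=\eps/18$ and $p=n^*(C,\eps')+1$.

\emph{Part 1: A polynomial model.}
Take $z_t$ from Theorem~\ref{thm:real} at accuracy $\eps'$, and pad $(1,z_t)$ with zeros to a vector $\zeta^\circ_t\in\mathbb R^p$. Its nonzero coordinates are orthonormal, so
\[
\zeta^\circ_t=\sum_{i\ge0}e_i(X_t)A_i\zeta^\circ_{t-1},\qquad\sum_iA_iA_i^\top\preceq I.
\]
There is $u$ with $|u|\le1$ and $\|f_t-u^\top\zeta^\circ_t\|_2^2\le\eps'$.

Let $d=\lceil\ln(1/\eps')/\beta\rceil$, and let $\Pi$ project onto the Hermite products of degree at most $d$ in each sample. Lemma~\ref{lem:port} gives $\|f_t-\Pi f_t\|_2^2\le r^d\le\eps'$. The vector $\zeta_t=\Pi\zeta_t^\circ$ obeys the same recursion with the sum restricted to $i\le d$. It satisfies $\E\zeta_t\zeta_t^\top\preceq I$ and $\|f_t-u^\top\zeta_t\|_2\le2\sqrt{\eps'}$.

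\emph{Part 2: A countable family of models.}
Put $\eta=\sqrt{\eps'}/(T+2)$. Round $[A_0\cdots A_d]$ to an $\eta$-net of the operator-norm unit ball, and $u$ to an $\eta$-net of the Euclidean unit ball. These nets can be chosen with at most $(3/\eta)^{(d+1)p^2}$ and $(3/\eta)^p$ points. Round $\zeta_0$ to the lattice $(\eta/\sqrt p)\mathbb Z^p$. Let $\tilde\zeta_t$ be the state of the rounded model.

For a random vector $v$, write $[v]=\|\E vv^\top\|^{1/2}$, which is a norm. If $v$ is independent of $X_t$, then for any matrices $B_i$,
\[
\Bigl[\sum_{i\le d}e_i(X_t)B_iv\Bigr]\le\bigl\|[B_0\cdots B_d]\bigr\|\,[v].
\]
Hence $[\zeta_t-\tilde\zeta_t]\le[\zeta_{t-1}-\tilde\zeta_{t-1}]+\eta$. For $t\le T$, the rounded output is within $(T+2)\eta$ of $u^\top\zeta_t$ in $L^2$, and so within $3\sqrt{\eps'}$ of $f_t$.

Clip all model outputs to $[-B_1,B_1]$, where $B_1=(\eps')^{-s}$. By Lemma~\ref{lem:port} and \eqref{eq:nelson}, $\E|f_t|^{2+1/s}\le1$. Clipping therefore changes $f_t$ by at most $\sqrt{\eps'}$ in $L^2$. The clipped rounded output $F_t$ is a function of $X_{\le t}$, so
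\begin{equation}\label{eq:expert}
\E(Y_t-F_t)^2-\E(Y_t-f_t)^2=\E(F_t-f_t)^2\le16\eps'.
\end{equation}

Give the nets uniform weights, and give the lattice index $j\in\mathbb Z^p$ the weight $\prod_i\frac13(1+|j_i|)^{-2}$. The total weight is at most $1$. The expected negative logarithm of the weight of the rounded model is $\Lambda=O(dp^2\ln(p/\eta))$. If the system is known, the matrices $A_i$ are known, and $\Lambda=O(p\ln(p/\eta))$.

\emph{Part 3: Aggregation.}
For outcomes and predictions in $[-B,B]$, the exponentially weighted average forecaster has, on every sequence, cumulative squared loss at most that of any expert plus $8B^2$ times the negative logarithm of its weight \cite[Ch.~3]{CL}. Apply it to the models of Part 2, with $Y_t$ clipped at $B_2=B_1/\eps'$.

Both $\hat Y_t$ and $F_t$ lie in $[-B_1,B_1]$. Clipping $Y_t$ thus changes the difference of their losses by at most $4B_1(|Y_t|-B_2)_+\le\eps'Y_t^2$. With \eqref{eq:expert},
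\[
\mathcal E_T\le17\eps'+8B_2^2\Lambda/T.
\]
This is at most $\eps$ for some $T=p^2\eps^{-O(1)}\ln(2p)$. For a known system, $T=p\,\eps^{-O(1)}\ln(2p)$ suffices. Replacing $\eps$ by $\eps'$ changes $\Phi$ by $O(c+\ell)$, so Theorem~\ref{thm:main} gives both upper bounds.

\emph{Part 4: Lower bound.}
Since $T_{\rm box}\ge T_{\rm task}$, we may use the known circuit of Section~\ref{sec:circuit}, with $\varphi$ small. Let $v_t=(g_\alpha(Z_t))_\alpha\in\mathbb R^n$ and
\[
Y_t=\vartheta^\top v_t+\tfrac12W''_t,\qquad\vartheta\sim\mathcal N\bigl(0,I/(4n)\bigr).
\]
The event $\mathcal G=\{1/8\le|\vartheta|^2\le1/2\}$ has $\PP(\mathcal G^c)\le8/n$ by Chebyshev's inequality. On $\mathcal G$, \eqref{eq:L4} gives $\E[Y_t^2|\vartheta]\le1$ and $\E[f_t^2|\vartheta]\ge2\eps$. Put $\Delta_t=2Y_t\hat Y_t-\hat Y_t^2$. A learner with excess risk at most $\eps$ must then satisfy
\begin{equation}\label{eq:gain}
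\frac1T\sum_{t=1}^T\E[1_{\mathcal G}\Delta_t]\ge\eps\,\PP(\mathcal G)\ge\eps/2 .
\end{equation}

For $t\ne t'$, the monomials $\prod_{j\in\alpha}\bar V_{t-j}\bar V_{t'-j}$ are orthogonal. Indeed, a nonzero inner product between those indexed by $\alpha$ and $\alpha'$ requires $t-(\alpha\triangle\alpha')=t'-(\alpha\triangle\alpha')$, which forces $\alpha=\alpha'$. Each monomial has second moment at most $3^k$. Both $3^k$ and $\|w\|_\infty$ are $e^{O(\ell)}$. With \eqref{eq:L4}, it follows that
\[
\E(v_t^\top v_{t'})^2\le ne^{O(\ell)},\qquad\|Y_t\|_4\le e^{O(\ell)}.
\]

Let $\mathcal D_t$ be generated by $Y_1,\dots,Y_{t-1}$, the paths of $X$ and $v$, and any randomness of the learner. Put $m_t=\E[Y_t|\mathcal D_t]$. Given the paths, the outputs are jointly Gaussian with covariance at least $I/4$ and off-diagonal entries $v_t^\top v_{t'}/(4n)$. Gaussian regression gives
\[
\E m_t^2\le4\sum_{1\le t'<t}\E\Bigl(\frac{v_t^\top v_{t'}}{4n}\Bigr)^2\le\frac{Te^{O(\ell)}}n .
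\]

Where $\PP(\mathcal G|\mathcal D_t)\ge1/2$, maximizing over $\hat Y_t$ gives
\begin{align*}
\E[1_{\mathcal G}\Delta_t|\mathcal D_t]&\le2\bigl(\E[Y_t1_{\mathcal G}|\mathcal D_t]\bigr)^2\\
&\le4m_t^2+4\E[Y_t^21_{\mathcal G^c}|\mathcal D_t].
\end{align*}
The remaining event has probability at most $2\PP(\mathcal G^c)$, and there we use $\Delta_t\le Y_t^2$. By Cauchy--Schwarz,
\[
\E[1_{\mathcal G}\Delta_t]\le e^{O(\ell)}\bigl(T/n+n^{-1/2}\bigr).
\]
By \eqref{eq:nlow}, $\ln n$ is at least a constant times $\ell^2$. Comparison with \eqref{eq:gain} yields $T\ge ne^{-O(\ell)}$, as required.
\end{proof}

\begin{remark}
For fixed $C$, the proof shows that the minimax excess risk is $\exp(-\Theta(\sqrt{\ln T}))$. No relaxation time appears in this rate. The guarantee concerns prediction along the observed trajectory, and the learner is not claimed to be computationally efficient.
\end{remark}

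\section{Conclusion}
For systems driven through a noisy port, stored free energy bounds both the number of states needed to model the mean response and the number of samples needed to learn it. The exponent $\Phi$ is sharp for the model order and for learning a task on a known system. This gives a precise form to the link between energy, memory, and learning proposed in \cite{BS}.

The bounds are most informative at moderate signal-to-noise ratios. At high ratios they are very large, and the extremal circuit shows that reducing the exponent requires assumptions beyond losslessness and stored energy. The factor between $1$ and $2$ in the exponent of $T_{\rm box}$ remains open.

\appendices
\section{The Rarity--Information Bound}
We work in the setting of Lemma~\ref{lem:port}, with information density $\iota$.

\begin{theorem}[Rarity--Information Bound]\label{thm:key}
Let $E$ be an event determined by $(\bU,Z)$, with $\PP(E)\le\delta\le1$. Put $R_Eg=\E[g(Z)1_E|\bX]$.
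\begin{enumerate}
\item[(i)] $\|R_E\|^2\le\delta^\gamma$.
\item[(ii)] Suppose that $\PP(\iota\le\lambda\,|\,\bU,Z)\ge1/2$ on $E$, where $\lambda$ exceeds a constant depending only on $s$. If $e^{-2\sqrt\lambda}\le\theta\le\delta^\gamma$, then
\begin{align*}
\ln N(R_E,\theta)\le{}&\frac{\ln\lambda}{\beta}\ln\frac{\delta^\gamma}{\theta}\\
&+O\Bigl(\bigl(1+\ln\tfrac1\theta\bigr)\ln\ln\lambda\Bigr).
\end{align*}
\end{enumerate}
\end{theorem}

The proof applies the noise repeatedly. After about $\ln\lambda/(2\beta)$ applications of $\OU_r$, an amount $\lambda$ of information has been erased. Each application also gains a factor $\delta^\gamma$ from the rarity of $E$.

\begin{proof}[Proof of Theorem~\ref{thm:key}]
\emph{Part 1: Rarity.}
Put $\kappa=\delta^\gamma$ and $a=\PP(E|\bU)$. We use $a$ also for the operator of multiplication by $a$. Define
\[
Bg=a^{-1/2}\E[g(Z)1_E|\bU],
\]
with value $0$ where $a=0$. By conditional Cauchy--Schwarz, $\|B\|\le1$. Moreover, $R_E=\OU_\rho\sqrt a\,B$.

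Since $\frac1{1+r}=\frac12+\frac\gamma2$, $0\le a\le1$, and $\E a\le\delta$, inequality \eqref{eq:nelson} and H\"older's inequality give
\[
\|\OU_\rho\sqrt a\,\phi\|_2\le\|\sqrt a\|_{2/\gamma}\|\phi\|_2\le\sqrt\kappa\,\|\phi\|_2 .
\]
This proves (i). It also shows that $S=\sqrt a\,\OU_r\sqrt a$ satisfies
\[
0\preceq S\preceq\kappa I,\qquad R_E^*R_E=B^*SB .
\]

\emph{Part 2: Passing to a power.}
Put
\[
m=\Bigl\lceil\frac{\ln(2\lambda)}{2\beta}\Bigr\rceil,\quad
m'=\Bigl\lceil\frac{\ln(4m)}{2\beta}\Bigr\rceil,\quad d=m+m'+1.
\]
Suppose that $\|g\|=1$ and $\|R_Eg\|^2>\theta$. The spectral measure of $S$ at $Bg$ has mass at most $1$, so Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\|S^dBg\|>\theta^d .
\end{equation}

Let $\bX'=\rho\bX+\sqrt{1-r}\,\bN'$, with $\bN'\sim\Gamma$ independent of everything else. Thus $\bX'=r\bU+\sqrt{1-r}\,(\rho\bN+\bN')$. We can write $S^dB=KQ$, where
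\begin{align*}
K&=\sqrt a\,(\OU_ra)^{m+m'},\\
Qg&=\OU_r\sqrt a\,Bg=\E[g(Z)1_E|\bX'].
\end{align*}
Note that $\|K\|\le1$.

\emph{Part 3: A bounded kernel.}
Define the event
\[
F=\bigl\{\PP(\iota\le\lambda\,|\,\bU,Z,\bX')\ge e^{-\lambda}\bigr\}.
\]
Split $Q=Q'+Q''$ by replacing $1_E$ with $1_{E\cap F}$ and $1_{E\setminus F}$.

Fix a value of $(\bU,Z)$ in $E$. Then $\{\iota\le\lambda\}$ is a set of values of $\bN$ of measure at least $1/2$. Observing $\bX'$ is the same as observing $(\rho\bN+\bN')/\sqrt{1+r}$, whose squared correlation with $\bN$ is $r/(1+r)\le1/2$. By \eqref{eq:borell} and Markov's inequality, $\PP(F^c|\bU,Z)\le4e^{-\lambda/2}$ on $E$. Since $\|Q''g\|^2\le\E[g(Z)^21_{E\setminus F}]$,
\begin{equation}\label{eq:Qpp}
\|Q''\|\le2e^{-\lambda/4}\le\theta^d/2 .
\end{equation}
The last step holds for large $\lambda$, because $\theta^d\ge e^{-2d\sqrt\lambda}$ and $d=O(\ln\lambda)$.

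For any measurable $\chi\ge0$, the definitions of $F$ and $\iota$ give
\begin{align*}
\E[\chi(\bX',Z)1_{E\cap F}]&\le e^\lambda\,\E[\chi(\bX',Z)1\{\iota\le\lambda\}]\\
&\le e^{2\lambda}\int\chi\,d\Gamma\,d\mu .
\end{align*}
Hence $Q'g=\int k_z\,g(z)\,d\mu(z)$ for a kernel with $0\le k_z\le e^{2\lambda}$ and $\|k_z\|_1=\PP(E\cap F|Z=z)\le1$. Also $\|Q'\|\le1$.

\emph{Part 4: The Hilbert--Schmidt estimate.}
Let $\psi_z=(\OU_ra)^mk_z$. Then $0\le\psi_z\le\OU_{r^m}k_z$. Since $2\lambda r^{2m}\le1$, inequality \eqref{eq:nelson} gives
\[
\|\psi_z\|_1\le1,\qquad\|\psi_z\|_2\le\|k_z\|_{1+r^{2m}}\le e.
\]
Put $\eta=r^{2m'}\le1/(4m)$. We have $0\le Kk_z\le\OU_{r^{m'}}\psi_z$. Using \eqref{eq:nelson} again and interpolating between $L^1$ and $L^2$,
\begin{equation}\label{eq:interp}
\|Kk_z\|_2\le\|\psi_z\|_{1+\eta}\le e\,\|\psi_z\|_1^{1-2\eta}.
\end{equation}

Because $\psi_z\ge0$, its $L^1$ norm is linear in $k_z$. Specifically,
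\[
\|\psi_z\|_1=\langle k_z,\phi\rangle=(Q'^*\phi)(z),
\]
where $\phi=(a\OU_r)^m1=\sqrt a\,S^{m-1}\sqrt a\,1$. Since $\|\phi\|_2\le\kappa^{m-1}$, we obtain $\int\|\psi_z\|_1^2\,d\mu\le\kappa^{2m-2}$. By \eqref{eq:interp} and Jensen's inequality,
\begin{align}
\|KQ'\|_{\rm HS}^2&=\int\|Kk_z\|_2^2\,d\mu(z)\nonumber\\
&\le e^2\kappa^{(2m-2)(1-2\eta)}\le e^2\kappa^{2m-3}.\label{eq:HS}
\end{align}

\emph{Part 5: Counting.}
By \eqref{eq:jensen} and \eqref{eq:Qpp}, $\|KQ'g\|\ge\theta^d\|g\|/2$ on a subspace of dimension $N(R_E,\theta)$. With \eqref{eq:HS},
\[
N(R_E,\theta)\le4e^2(\kappa/\theta)^{2m-3}\,\theta^{-(2m'+5)}.
\]
Finally, $2m-3\le\ln(2\lambda)/\beta$ and $m'=O(\ln\ln\lambda)$. Taking logarithms proves (ii).
\end{proof}

\section{Optimal State-Affine Realization}
Let $R_0$ be the restriction of $R$ to centered observables. The fixed-point argument below is that of \cite{TV,Pop}. Part 1 checks that it applies to a driven Markov system, and the rest is included for completeness.

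\begin{theorem}[Realization Theorem]\label{thm:real}
Assume (A1) and $n=N(R_0,\eps)<\infty$. Then $n(\eps)=n$. This order is attained by a stable recursion \eqref{eq:sas} whose stationary state is centered and has identity covariance.
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:real}]
Suppose that $z\in\mathbb R^{n'}$ satisfies \eqref{eq:order}. The centered $g$ for which $Rg$ is orthogonal to $z$ form a subspace of codimension at most $n'$, on which $\|Rg\|^2\le\eps\|g\|^2$. Hence $n'\ge n$. It remains to construct the model.

\emph{Part 1: A dissipation inequality.}
Let $\mathcal H$ be the space of centered square-integrable functions of $\bX$. On $\mathcal H$ define
\[
q(\phi)=\|R^*\phi\|^2-\eps\|\phi\|^2,\qquad R^*\phi=\E[\phi(\bX)|Z].
\]
Let $L_i\phi=e_i(X_0)\phi(\bX_-)$, where $\bX_-$ is the history ending at time $-1$. The $L_i$ are isometries of $L^2(\Gamma)$ whose ranges are orthogonal and together span the space. Each maps $\mathcal H$ into itself.

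The state $Z$ is a function of $(Z_{-1},X_0,W_0,\omega_0)$. By (A1), the conditional expectation of a finite sum $\sum_iL_i\phi_i$ given these variables is $\sum_ie_i(X_0)(R^*\phi_i)(Z_{-1})$. Conditioning further on $Z$ cannot increase the norm, so
\begin{equation}\label{eq:diss}
q\Bigl(\sum_iL_i\phi_i\Bigr)\le\sum_iq(\phi_i).
\end{equation}

\emph{Part 2: An invariant subspace.}
Write $\mathcal H=\mathcal H_+\oplus\mathcal H_-$, with projections $\Pi_\pm$, where $\mathcal H_+$ is the $n$-dimensional spectral subspace of $R_0R_0^*$ for $(\eps,\infty)$. Then
\[
q(\phi)=\|B_+\Pi_+\phi\|^2-\|B_-\Pi_-\phi\|^2,
\]
where $B_\pm$ are the restrictions of $|R_0R_0^*-\eps|^{1/2}$, and $B_+$ is invertible.

Let $\mathcal K$ be the set of operators $K:\mathcal H_-\to\mathcal H_+$ with $\|B_+Kv\|\le\|B_-v\|$ for all $v$. It is nonempty, convex, bounded, and compact in the weak operator topology. Each graph $\mathcal M_K=\{v+Kv\}$ is closed, has codimension $n$, and satisfies $q\le0$.

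Conversely, any subspace on which $q\le0$ lies in some $\mathcal M_K$. Indeed, on that subspace the map $B_-\Pi_-\phi\mapsto B_+\Pi_+\phi$ is a well-defined contraction. Extend it to a contraction $\Theta:\mathcal H_-\to\mathcal H_+$, and take $K=B_+^{-1}\Theta B_-$.

By \eqref{eq:diss}, the set of $K'\in\mathcal K$ such that $L_i\mathcal M_K\subset\mathcal M_{K'}$ for all $i$ is therefore nonempty. It is defined by the equations
\[
\Pi_+L_i(v+Kv)=K'\Pi_-L_i(v+Kv),
\]
so it is convex. Since $\mathcal H_+$ is finite-dimensional, weak operator convergence in $\mathcal K$ is pointwise norm convergence. As $\mathcal K$ is bounded, these equations define a closed set of pairs $(K,K')$.

A correspondence with closed graph and nonempty convex values on a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point \cite{Glick}. We obtain a closed subspace $\mathcal M\subset\mathcal H$ of codimension $n$, invariant under every $L_i$, on which $q\le0$.

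\emph{Part 3: The model.}
Let the coordinates of $z_0$ be an orthonormal basis of $\mathcal H\ominus\mathcal M$, and let $z_t$ be its time shift. Since $R^*$ has norm at most $\sqrt\eps$ on $\mathcal M$, the projection of $R_0g$ onto $\mathcal M$ has norm at most $\sqrt\eps\|g\|$. This is \eqref{eq:order}.

If $\phi$ is a coordinate of $z_0$, then $L_i^*\phi$ is orthogonal to $\mathcal M$. It is therefore an affine function of $z_0$. The expansion $\phi=\sum_iL_iL_i^*\phi$ gives \eqref{eq:sas}, with square-integrable $A$ and $b$.

Iterating \eqref{eq:sas}, and using that $z_0$ is centered with identity covariance and independent of later inputs, gives
\begin{align*}
&\E\|A(X_m)\cdots A(X_1)\|_{\rm HS}^2\\
&\qquad=\E\bigl|z_m-\E[z_m|X_1,\dots,X_m]\bigr|^2 .
\end{align*}
This tends to zero by stationarity and martingale convergence, so the model is stable.
\end{proof}

\end{document}
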